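\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[unicode]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bn}{{\boldsymbol{n}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bd}{{\boldsymbol{d}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bff}{{\boldsymbol{f}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\BS}{\mathcal{B}}
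\newcommand{\FS}{\mathcal{F}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\SP}{\mathcal{S}}
\newcommand{\im}{\mathrm i}

\begin{document}

\title{A Short Proof of Local Stability for Gradient Descent\\Load Balancing with Network Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Distributed Gradient Descent Load Balancing (DGD-LB), an algorithm of Balseiro, Mirrokni, and Wydrowski in which frontends route requests to distant backends using delayed feedback. Their main theorem gives a condition on the step-sizes for local asymptotic stability in a fluid model. It assumes that processing rates are increasing, concave, and twice differentiable, with non-zero curvature at the optimum, and that the optimal routing is unique and satisfies strict complementary slackness.

We give a short proof of this theorem under the same assumptions. Unstable modes are excluded by one quadratic identity, one scalar inequality, and Cauchy--Schwarz. The argument needs no Nyquist criterion or matrix perturbation, and it treats one frontend and many frontends alike. It also proves more: local convergence is exponential, and it holds under a weaker step-size condition that is checked at each backend separately and involves no spectral gap.
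\end{abstract}

\section{Introduction}

A load balancer that spreads requests over distant data centers acts on stale information. If it reacts too quickly, traffic swings back and forth between backends. \citet{bmw2025} quantified this effect for their algorithm DGD-LB, in which every frontend runs projected gradient descent on its routing probabilities. Their main result, restated below as Theorem~\ref{thm:bmw}, identifies step-sizes for which the optimal routing is locally asymptotically stable.

The original proof first shows that the arcs unused at the optimum empty in finite time. It then linearizes and applies the generalized Nyquist criterion. For one frontend, the eigenvalues of the loop transfer function are located by numerical ranges and a family of separating lines. For several frontends, the network is treated as a perturbation of one in which all Lagrange multipliers equal a common ``pivot,'' and the error is controlled by the pseudo-inverse of a Laplacian. Our aim is to prove the whole theorem without this machinery.

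\subsection{Main Contributions}

Let $c_i$ be the Lagrange multiplier of frontend $i$ in the optimal routing problem, and consider a mode $e^{st}$ of the linearized dynamics. The main idea is to multiply the equation of each frontend by \emph{its own} factor $1+sc_i$ before adding the equations. By the optimality conditions, this factor offsets the lag of every backend that the frontend uses, with an error proportional to the latency of the arc. The multipliers of different frontends are never compared, so no pivot is needed. Under the assumptions of the original theorem, we obtain the following.

\begin{itemize}
\item \emph{A Direct Stability Argument}: A single identity, equation~\eqref{eq:identity}, rules out all modes with $\Re s\ge0$. The only estimate it needs beyond Cauchy--Schwarz is the scalar inequality of Lemma~\ref{lem:scalar}.

\item \emph{A Simpler Treatment of the Projection}: Near the optimum, the projection does not affect motion parallel to the optimal face of the simplex, and the orthogonal component decays exponentially. Both facts follow from the variational inequality of the projection, without computing it or tracking hitting times.

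\item \emph{A Per-Backend Condition}: The argument gives local exponential stability under a condition that involves only the frontends sharing a backend (Theorem~\ref{thm:local}). The original condition implies ours.
\end{itemize}

We use none of the lemmas of \citet{bmw2025}. From the theory of delay equations we use only the textbook decay estimate for linear systems (Fact~\ref{fact:linear}). This estimate underlies the principle of linearized stability, which the original proof also invokes.

\subsection{Other Related Work}

Several ingredients come from \citet{bmw2025}: the linearized system, the observation that latencies of active arcs are additively separable, and the use of uniqueness of the optimum to exclude the mode $s=0$. Moreover, their separating half-plane (Lemma~10 there) can be written as $\Re((1+\im wc)z)\ge-1$, so the factor $1+sc$ is implicit in their work for one common value of $c$. They bound a real part, whereas our Lemma~\ref{lem:scalar} bounds a modulus. This is what lets $c$ vary with the frontend.

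Factors of the form $1+sc$ are classical in control theory and go back to \citet{popov1961}. Decentralized conditions that bound the product of a gain and a delay are familiar from congestion control \citep{johari2001,massoulie2002,vinnicombe2002,kelly2005}, and our resource-by-resource estimate is in that tradition. The pivot technique of the original proof was inspired by \citet{han2006}.

\citet{zhang2024} study workload-dependent processing rates without latencies. More recently, \citet{dlb2026} use Lyapunov functions to study the global behavior of gradient-based routing with latencies. They assume bounded processing rates and a growth condition on costs, neither of which is required in Theorem~\ref{thm:bmw}. We make no claim about global behavior.

\section{Model}

We use the fluid model of \citet{bmw2025}. A finite bipartite graph $\mathcal G=(\FS,\BS,\AS)$ joins frontends $i\in\FS$ to backends $j\in\BS$, and $\BS_i$ and $\FS_j$ are the neighbor sets. Frontend $i$ receives requests at rate $\lambda_i>0$, arc $(i,j)$ has latency $\tau_{ij}>0$, and $\bar\tau$ is the largest latency. Backend $j$ holds a workload $N_j(t)\ge0$ and serves it at rate $\ell_j(N_j(t))$.

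\begin{assumption}\label{ass:rates}
Each $\ell_j:\mathbb R_+\to\mathbb R_+$ is twice differentiable, concave, and strictly increasing.
\end{assumption}

In particular, $\ell_j'>0$ everywhere. Frontend $i$ divides its traffic according to $\bx_i(t)\in\Delta_i$, where $\Delta_i\subset\mathbb R^{\BS}$ is the set of probability vectors supported on $\BS_i$. The workloads obey
\begin{equation}\label{eq:workloads}
\dot N_j(t)=\sum_{i\in\FS_j}\lambda_ix_{ij}(t-\tau_{ij})-\ell_j(N_j(t))\,.
\end{equation}

\subsection{Optimal Static Routing}

The target of the algorithm is a solution $(\bN^*,\bx^*)$ of
\begin{equation}\label{eq:opt}
\min_{\bN\ge0,\ \bx_i\in\Delta_i}\ \sum_{j\in\BS}N_j+\sum_{(i,j)\in\AS}\lambda_ix_{ij}\tau_{ij}
\qquad\text{s.t.}\qquad\sum_{i\in\FS_j}\lambda_ix_{ij}=\ell_j(N_j)\quad\forall j\in\BS\,.
\end{equation}
An arc is \emph{active} if $x^*_{ij}>0$ and \emph{inactive} otherwise. We write
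\[
\BS_i^*=\{j\in\BS_i:x_{ij}^*>0\}\,,\qquad\theta_j=\frac1{\ell_j'(N_j^*)}\,,\qquad\sigma_j=-\frac{\ell_j''(N_j^*)}{\ell_j'(N_j^*)^2}\,.
\]
Thus $\sigma_j$ is the derivative of $1/\ell_j'$ at $N_j^*$. The marginal cost of flow on arc $(i,j)$ is $\theta_j+\tau_{ij}$. The first-order conditions of \eqref{eq:opt} say that this cost equals a multiplier $c_i$ on the active arcs of frontend $i$ and is at least $c_i$ on its other arcs.

\section{Distributed Gradient Descent Load Balancing Algorithm}

Under DGD-LB, frontend $i$ has a step-size $\eta_i>0$ and moves against the marginal costs that it currently observes:
\begin{equation}\label{eq:routing}
\dot\bx_i(t)=\Pi_{T_i(\bx_i(t))}\big(-\eta_i\bg_i(t)\big)\,,\qquad g_{ij}(t)=\frac1{\ell_j'(N_j(t-\tau_{ij}))}+\tau_{ij}\quad\forall j\in\BS_i\,.
\end{equation}
Here $\Pi$ is the Euclidean projection, and the tangent cone $T_i(\bx_i)$ is the closed convex cone generated by $\Delta_i-\bx_i$. Vectors indexed by a subset of $\BS$ are padded with zeros. We abbreviate $w_i=\lambda_i\eta_i$ and write $\|\cdot\|$ for the Euclidean norm.

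A \emph{solution} is a continuous path $(\bN(t),\bx(t))$, $t\ge-\bar\tau$, in $\mathbb R_+^{\BS}\times\prod_i\Delta_i$ that, for $t\ge0$, is locally absolutely continuous and satisfies \eqref{eq:workloads} and \eqref{eq:routing} almost everywhere. Our estimates apply to every solution, so existence and uniqueness play no role.

\section{Local Stability Analysis}

We prove the following form of stability. The choice of norm in it is immaterial.

\begin{defn}
Let $D(t)$ be a norm of $(\bN(t)-\bN^*,\bx(t)-\bx^*)$, and let $\delta=\max_{[-\bar\tau,0]}D$. DGD-LB is \emph{locally exponentially stable} if there are $C,\mu,\delta_0>0$ such that every solution with $\delta<\delta_0$ satisfies $D(t)\le C\delta e^{-\mu t}$ for all $t\ge0$.
\end{defn}

This implies \emph{local asymptotic stability}, which asks only that solutions with small enough $\delta$ stay in any prescribed neighborhood of the optimum and converge to it. The second standing assumption of \citet{bmw2025} is that the optimum is non-degenerate.

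\begin{assumption}\label{ass:strict}
Problem \eqref{eq:opt} has exactly one optimal solution, and complementary slackness is strict. That is, for each frontend $i$,
\begin{equation}\label{eq:foc}
\theta_j+\tau_{ij}=c_i\quad\forall j\in\BS_i^*\,,\qquad\theta_j+\tau_{ij}>c_i\quad\forall j\in\BS_i\setminus\BS_i^*\,.
\end{equation}
\end{assumption}

Let $V_i\subset\mathbb R^{\BS}$ be the space of vectors that are supported on $\BS_i^*$ and sum to zero. If $\ba_i$ is the indicator vector of $\BS_i^*$, the orthogonal projection onto $V_i$ is
\[
E_i=\diag(\ba_i)-\ba_i\ba_i^\top/|\BS_i^*|\,.
\]
We describe the deviation from the optimum by
\begin{equation}\label{eq:coordinates}
n_j=N_j-N_j^*\,,\qquad\by_i=\lambda_iE_i(\bx_i-\bx_i^*)\,,\qquad\br_i=(I-E_i)(\bx_i-\bx_i^*)\,.
\end{equation}
The vector $\by_i$ records flow that is shifted among active arcs, and $\br_i$ records leakage to inactive arcs.

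\subsection{Inactive Arcs}

The next lemma contains all we need about the projection. Its first part says that $\by_i$ follows unconstrained gradient descent even while inactive arcs carry flow. Its second part says that $\br_i$ contracts. The three lemmas of the paper are proved in the appendix.

\begin{lem}\label{lem:projection}
Let $\bx_i\in\Delta_i$ satisfy $x_{ij}>0$ for all $j\in\BS_i^*$, and let $\bv=\Pi_{T_i(\bx_i)}(-\eta_i\bg_i)$.
\begin{enumerate}
\item We have $E_i\bv=-\eta_iE_i\bg_i$.
\item If $\alpha>0$ and $g_{ij}\ge g_{ik}+\alpha$ for all $j\in\BS_i\setminus\BS_i^*$ and $k\in\BS_i^*$, then $2\br_i^\top\bv\le-\alpha\eta_i\|\br_i\|^2$.
\end{enumerate}
\end{lem}

\subsection{Active Arcs}

The restriction on step-sizes comes from the active arcs. Let $\gap$ denote the smallest non-zero eigenvalue of $\sum_iw_iE_i$. The theorem we set out to prove reads as follows.

\begin{thm}[\citealp{bmw2025}, Theorem~1]\label{thm:bmw}
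Suppose that Assumptions~\ref{ass:rates} and~\ref{ass:strict} hold, that $\sigma_j>0$ for all $j$, and that $\mathcal G$ is connected. Suppose that some $\hat c\ge\max_j\theta_j$ satisfies, with $\hat\tau_j=\hat c-\theta_j$,
\begin{equation}\label{eq:bmw}
2\boldsymbol\eta^\top\boldsymbol\lambda\left(\max_{j\in\BS}\hat\tau_j\sigma_j\theta_j+\frac{\sum_{i\in\FS}\lambda_i\eta_i|\hat c-c_i|}{\gap}\cdot\hat c\cdot\max_{j\in\BS}\sigma_j\right)<1\,.
\end{equation}
Then DGD-LB is locally asymptotically stable.
\end{thm}

It is easier to prove a stronger statement. Say that frontend $i$ \emph{splits} if $|\BS_i^*|\ge2$, or equivalently if $V_i\ne\{0\}$. Let $\SP_j$ be the set of splitting frontends with an active arc to backend $j$. Any $\by_i\in V_i$ has $y_{ij}=0$ unless $i\in\SP_j$.

\begin{thm}\label{thm:local}
Suppose that Assumptions~\ref{ass:rates} and~\ref{ass:strict} hold and that $\sigma_j>0$ for all $j$. If
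\begin{equation}\label{eq:local}
2\tau_{ij}\sigma_j\theta_j\sum_{k\in\SP_j}\lambda_k\eta_k<1\qquad\forall j\in\BS,\ i\in\SP_j\,,
\end{equation}
then DGD-LB is locally exponentially stable.
\end{thm}

We prove Theorem~\ref{thm:local} in Section~\ref{sec:proof}. To compare the two conditions, we note that a unique optimum leaves no room for flow to circulate on active arcs, and that this limits the spectral gap.

\begin{lem}\label{lem:direct}
Under Assumption~\ref{ass:strict}, the following hold.
\begin{enumerate}
\item If $\by_i\in V_i$ for all $i$ and $\sum_i\by_i=0$, then every $\by_i$ is zero.
\item If frontend $i$ splits, then $\gap\le w_i$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:bmw} from Theorem~\ref{thm:local}]
Let $i\in\SP_j$. By \eqref{eq:foc}, $\tau_{ij}=\hat\tau_j+c_i-\hat c$. Since $\theta_j\le\hat c$ and $w_i/\gap\ge1$,
\[
\tau_{ij}\sigma_j\theta_j\le\hat\tau_j\sigma_j\theta_j+\frac{w_i|\hat c-c_i|}{\gap}\cdot\hat c\cdot\sigma_j\,.
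\]
The right-hand side is at most the expression in parentheses in \eqref{eq:bmw}. Hence $2\tau_{ij}\sigma_j\theta_j\,\boldsymbol\eta^\top\boldsymbol\lambda<1$, which implies \eqref{eq:local}.
\end{proof}

The two conditions can be far apart. Consider a chain of $m\ge2$ frontends in which frontend $i$ splits between backends $i$ and $i+1$, with common values of $\tau$, $\sigma$, $\theta$, and $w$. By the proof just given, \eqref{eq:bmw} forces $2m\tau\sigma\theta w<1$. Condition \eqref{eq:local} is $4\tau\sigma\theta w<1$, whatever the length of the chain.

\section{Proof of Main Result}\label{sec:proof}

We now prove Theorem~\ref{thm:local}, whose hypotheses are in force throughout this section. Put $\bu=(\bn,\by)$, which lies in the space $U=\mathbb R^{\BS}\times\prod_iV_i$, and put $\br=(\br_i)_{i\in\FS}$. Since $\bx_i-\bx_i^*=\by_i/\lambda_i+\br_i$, we may measure the deviation by the norm $D=\|\bu\|+\|\br\|$.

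\subsection{Linearized Dynamics}\label{sec:linearize}

Fix $\alpha>0$ smaller than the slack $\theta_j+\tau_{ij}-c_i$ of every inactive arc. By continuity, there is $R_0>0$ such that both parts of Lemma~\ref{lem:projection} apply at time $t$ whenever $D\le R_0$ on $[t-\bar\tau,t]$. For almost every such $t\ge0$,
\begin{equation}\label{eq:split}
\dot\by_i(t)=-w_iE_i\bg_i(t)\,,\qquad\frac d{dt}\|\br_i(t)\|^2=2\br_i(t)^\top\dot\bx_i(t)\le-\alpha\eta_i\|\br_i(t)\|^2\,.
\end{equation}
On active arcs, $g_{ij}(t)=c_i+\sigma_jn_j(t-\tau_{ij})+o(|n_j(t-\tau_{ij})|)$. The matrix $E_i$ removes the constant $c_i$ and ignores inactive arcs. Also, $\ell_j(N_j)=\ell_j(N_j^*)+n_j/\theta_j+o(|n_j|)$. Therefore \eqref{eq:workloads} and \eqref{eq:split} show that $\bu$ solves the linear system on $U$
\begin{equation}\label{eq:linear}
\dot n_j(t)=\sum_{i\in\SP_j}y_{ij}(t-\tau_{ij})-\frac{n_j(t)}{\theta_j}\,,\qquad
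\dot\by_i(t)=-w_iE_i\big(\sigma_jn_j(t-\tau_{ij})\big)_{j\in\BS_i^*}\,,
\end{equation}
up to a continuous forcing term $\bff(t)\in U$. The forcing consists of the two remainders above and the leakage terms $\sum_{i\in\FS_j}\lambda_ir_{ij}(t-\tau_{ij})$. Hence there is a constant $L$ with the following property: for each $\epsilon>0$ there is $R\in(0,R_0]$ such that
\begin{equation}\label{eq:forcing}
\|\bff(t)\|\le\epsilon\max_{[t-\bar\tau,t]}\|\bu\|+L\max_{[t-\bar\tau,t]}\|\br\|\qquad\text{whenever $D\le R$ on $[t-\bar\tau,t]$.}
\end{equation}

\subsection{Excluding Unstable Modes}

A round trip over an arc contributes a delay $e^{-2s\tau}$ and a backend lag $1/(1+s\theta)$. The next lemma measures how well the factor $1+s(\theta+\tau)$ offsets them.

\begin{lem}\label{lem:scalar}
For $\tau,\theta>0$ and $\Re s\ge0$,
\[
\left|1-e^{-2s\tau}\,\frac{1+s(\theta+\tau)}{1+s\theta}\right|\le2\tau|s|\,.
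\]
\end{lem}

By \eqref{eq:foc}, this factor equals $1+sc_i$ on all active arcs of frontend $i$, so one multiplication serves all of them. This leads to the central step of the proof.

\begin{prop}\label{prop:modes}
System \eqref{eq:linear} has no solution $e^{st}\bu_0$ with $\Re s\ge0$ and $\bu_0\ne0$ in the complexification of $U$.
\end{prop}

\begin{proof}
Let $\Re s\ge0$, and write a solution of this form as
\[
n_j(t)=\hat n_je^{s(t+\theta_j)}\,,\qquad\by_i(t)=\hat\by_ie^{s(t+c_i)}\,.
\]
Set $z_j=\sum_{i\in\SP_j}\hat y_{ij}$ and $\kappa_j=\sigma_j\theta_j>0$. Because $c_i=\theta_j+\tau_{ij}$ on active arcs, \eqref{eq:linear} becomes
\begin{equation}\label{eq:mode}
\hat n_j=\frac{\theta_jz_j}{1+s\theta_j}\,,\qquad
s\hat\by_i=-w_iE_i\left(\frac{\kappa_je^{-2s\tau_{ij}}}{1+s\theta_j}\,z_j\right)_{j\in\BS_i^*}.
\end{equation}
By the first equation, it suffices to show that $\hat\by=0$.

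Multiply the second equation on the left by $(1+sc_i)\hat\by_i^\dagger/w_i$, where $\dagger$ is the conjugate transpose. The matrix $E_i$ drops out because $\hat\by_i^\dagger E_i=\hat\by_i^\dagger$. Summing over $i$ and adding $\sum_j\kappa_j|z_j|^2$ to both sides gives
\begin{equation}\label{eq:identity}
s\sum_{i\in\FS}(1+sc_i)\frac{\|\hat\by_i\|^2}{w_i}+\sum_{j\in\BS}\kappa_j|z_j|^2
=\sum_{j\in\BS}\kappa_jz_j\sum_{i\in\SP_j}\overline{\hat y_{ij}}\left(1-e^{-2s\tau_{ij}}\frac{1+sc_i}{1+s\theta_j}\right).
\end{equation}

If $s=0$, the right-hand side vanishes, so every $z_j$ is zero. This says that $\sum_i\hat\by_i=0$. Part~1 of Lemma~\ref{lem:direct}, applied to the real and imaginary parts, gives $\hat\by=0$.

If $s\ne0$, divide \eqref{eq:identity} by $s$ and take real parts. On the left we have $\Re(1+sc_i)\ge1$ and $\Re(1/s)\ge0$. On the right we apply Lemma~\ref{lem:scalar} and then Cauchy--Schwarz. With $\tau_j=\max_{i\in\SP_j}\tau_{ij}$ (zero if $\SP_j$ is empty), we obtain
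\[
\sum_{i\in\FS}\frac{\|\hat\by_i\|^2}{w_i}
\le\sum_{j\in\BS}2\tau_j\kappa_j\Big(\sum_{i\in\SP_j}|\hat y_{ij}|\Big)^2
\le\sum_{j\in\BS}\Big(2\tau_j\kappa_j\sum_{k\in\SP_j}w_k\Big)\sum_{i\in\SP_j}\frac{|\hat y_{ij}|^2}{w_i}\,.
\]
Each term $|\hat y_{ij}|^2/w_i$ has coefficient one on the left and, by \eqref{eq:local}, a coefficient less than one on the right. Hence $\hat\by=0$.
\end{proof}

\subsection{Return to the Non-Linear Dynamics}

What remains is the usual perturbation argument. It rests on the variation-of-constants formula and the exponential bound for linear retarded equations (\citealp[Chapters~6 and~7]{hale1993}; see also \citealp{nishiguchi2023}).

\begin{fact}\label{fact:linear}
Let $A_1,\dots,A_p$ be linear maps of a finite-dimensional Euclidean space to itself, and let $h_1,\dots,h_p\in[0,\bar\tau]$. Suppose that $\dot\bu(t)=\sum_kA_k\bu(t-h_k)$ has no non-zero complex solution $e^{st}\bu_0$ with $\Re s\ge0$. Then there are $K\ge1$ and $\gamma>0$ with the following property. If $\bff$ is continuous on $[0,T]$, and $\bu$ is continuous on $[-\bar\tau,T]$ and solves $\dot\bu(t)=\sum_kA_k\bu(t-h_k)+\bff(t)$ on $[0,T]$, then
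\[
\|\bu(t)\|\le Ke^{-\gamma t}\max_{[-\bar\tau,0]}\|\bu\|+K\int_0^te^{-\gamma(t-t')}\|\bff(t')\|\,dt'\qquad\forall t\in[0,T]\,.
\]
\end{fact}

By Proposition~\ref{prop:modes}, Fact~\ref{fact:linear} applies to \eqref{eq:linear}. Set $\mu=\frac12\min(\gamma,\alpha\min_i\eta_i)$ and $M=Ke^{\mu\bar\tau}/\mu$, and let $R$ be the radius in \eqref{eq:forcing} for $\epsilon=1/(2M)$.

Take a solution with $\delta=\max_{[-\bar\tau,0]}D$, and suppose that $D\le R$ on $[-\bar\tau,T]$ for some $T\ge0$. By \eqref{eq:split}, $\|\br(t)\|\le\delta e^{-\mu t}$ on this interval. Let $Z$ be the maximum of $e^{\mu t}\|\bu(t)\|$ over the same interval. Then \eqref{eq:forcing} gives $\|\bff(t)\|\le e^{\mu\bar\tau}(\epsilon Z+L\delta)e^{-\mu t}$ on $[0,T]$. Since $\gamma-\mu\ge\mu$, Fact~\ref{fact:linear} yields
\[
Z\le K\delta+M(\epsilon Z+L\delta)=\frac Z2+(K+ML)\delta\,.
\]
Therefore $D(t)\le C\delta e^{-\mu t}$ on $[0,T]$, where $C=1+2(K+ML)$ depends on neither $T$ nor the solution.

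Now let $\delta<R/C$. If $D$ reached $R$ for the first time at $T$, the last bound would give $D(T)\le C\delta<R$, a contradiction. So the bound holds for all $t\ge0$. This proves Theorem~\ref{thm:local}, and with it Theorem~\ref{thm:bmw}.\qed

\section{Conclusions}

Weighting each frontend by its own factor $1+sc_i$ reduces the stability of DGD-LB near a non-degenerate optimum to a scalar inequality on each arc and Cauchy--Schwarz at each backend. The pivot and the spectral gap are needed neither in the proof nor in the step-size condition.

Our argument uses the optimality conditions exactly and is local. We leave open whether a per-backend condition also ensures convergence from arbitrary initial states, and whether the workloads still converge when the optimal routing is not unique.

\appendix

\section{Proofs of Results}

\subsection{Proof of Lemma~\ref{lem:projection}}

\begin{proof}
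Let $\bnu=\bv+\eta_i\bg_i$. For every $\bd$ in the convex cone $T_i(\bx_i)$, the point $\bv+\bd$ also lies in the cone, so the variational inequality of the projection gives $\bnu^\top\bd\ge0$. The cone contains the subspace $V_i$ because $\bx_i$ is positive on $\BS_i^*$. Hence $\bnu\perp V_i$, which is part~1.

The cone also contains $\bx_i^*-\bx_i$, so $\bnu^\top\br_i=\bnu^\top(\bx_i-\bx_i^*)\le0$. Let $\beta\in[0,1]$ be the total probability that $\bx_i$ puts on inactive arcs. The entries of $\br_i$ are $x_{ij}$ on inactive arcs and $-\beta/|\BS_i^*|$ on active arcs. Thus $\br_i^\top\bg_i\ge\alpha\beta$ and $\|\br_i\|^2\le2\beta^2\le2\beta$. It follows that
\[
2\br_i^\top\bv\le-2\eta_i\br_i^\top\bg_i\le-2\alpha\eta_i\beta\le-\alpha\eta_i\|\br_i\|^2\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:direct}}

\begin{proof}
For part~1, the two routings $(\bx_i^*\pm\epsilon\by_i/\lambda_i)_{i\in\FS}$, paired with $\bN^*$, are feasible for \eqref{eq:opt} when $\epsilon>0$ is small. Their objective values average to the optimal value, so both are optimal. Uniqueness gives $\by=0$.

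For part~2, the positive semi-definite matrix $\Lambda=\sum_kw_kE_k$ has kernel $\bigcap_kV_k^\perp$, and hence range $\sum_kV_k$. This sum is direct by part~1, and $V_i\ne\{0\}$. The range therefore contains a unit vector $\bv$ that is orthogonal to $V_k$ for all $k\ne i$. Then $\gap\le\bv^\top\Lambda\bv=w_i\|E_i\bv\|^2\le w_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
Put $\rho=s\tau$ and $H(\rho)=2(1-e^{-2\rho})/\rho-e^{-2\rho}$, which is entire with $H(0)=3$. Then
\[
1-e^{-2\rho}\left(1+\frac\rho{1+s\theta}\right)=\frac\rho2\left(H(\rho)-e^{-2\rho}\,\frac{1-s\theta}{1+s\theta}\right).
\]
The term subtracted from $H(\rho)$ has modulus at most one. It therefore suffices to prove $|H(\rho)|\le3$ for $\Re\rho\ge0$. When $|\rho|\ge2$, this follows from $|H(\rho)|\le4/|\rho|+1$. By the maximum modulus principle on the remaining half-disk, and by conjugate symmetry, only $\rho=\im a$ with $0<a\le2$ is left.

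Let $p=(\sin a)/a>0$ and $q=\cos a$. The classical Cusa--Huygens inequality states that $p\le(2+q)/3$. It holds because $a-3\sin a/(2+\cos a)$ vanishes at zero and has derivative $(1-\cos a)^2/(2+\cos a)^2\ge0$. In particular, $2p-q\le(4-q)/3$. Since $H(\im a)=e^{-\im a}(4p-e^{-\im a})$,
\[
|H(\im a)|^2=1+8p(2p-q)\le1+\frac89(2+q)(4-q)=9-\frac89(1-q)^2\le9\,.\qedhere
\]
\end{proof}

\end{document}
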